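\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{Minimal State Space Realizations \protect\\ For Data Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many real coordinates a smooth state space model needs in
order to realize a formal series of events. We define a rank for such
series and prove that it is a lower bound for the dimension of every
bounded $C^{1+\alpha}$ realization with a margin. The rank is
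superadditive over profiles. It follows that $m$ profiles need exactly
$m$ dimensions if each keeps a stack, and exactly $2m$ if each keeps a
tape, even when the state has infinite precision. This extends
Aanderaa's hierarchy theorem from real-time Turing machines to
arbitrary smooth maps. For $C^1$ maps the hierarchy collapses: three
dimensions suffice.
\end{abstract}

\section{Introduction}

Suppose that a service watches $m$ computers for signs of intrusion.
Log entries arrive in a single stream, and each concerns one computer.
The service keeps a vector of features, or {\em profile\/}, for every
computer. It updates that vector when an entry arrives, and a
classifier turns the vector into a label. The fraction of computers
labeled correctly is the {\em classification rate}. In this design
the number of features is proportional to $m$. Could a single
recurrent model with a few real coordinates produce the same
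classification rates? A real number has infinitely many digits, so
there is certainly room in it for $m$ profiles. The question is
whether smooth updates can keep all of them current.

Grossman and Larson~\cite{GL} describe this situation by a formal
series $p=\sum_w p(w)w$, where $p(w)$ is the classification rate after
the word $w$ of events. They ask when $p$ is produced by a state space
$\bbR^n$, and they propose that the answer should resemble the
Myhill--Nerode theorem. That theorem does two things. It says when a
language is accepted by a finite automaton, and it identifies the least
number of states with an invariant of the language. When events act as
derivations, the Lie rank plays the same part~\cite{Fliess,GL}. When
events act as maps, as in our example, there are no Lie brackets from
which to compute a rank.

In this paper we find a rank for events which act as maps. Roughly, it
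counts the widely separated speeds at which the series can be made to
absorb or release information simultaneously. Let $\dim_r p$ be the
least $n$ for which $p$ is realized by $C^r$ maps of $\bbR^n$, with
bounded states and with a positive distance between states having
different outputs. Our main theorem is that
\[
\rank p\le\dim_r p\qquad\mbox{for every $r>1$.}
\]
If $p$ is the classification rate of $m$ profiles whose labels are
given by series $q_1,\ldots,q_m$, we deduce that
\[
\sum_{i=1}^m\rank q_i\;\le\;\dim_r p\;\le\;\sum_{i=1}^m\dim_r q_i.
\]
Thus every profile of positive rank costs at least one coordinate. For
stacks and tapes the two bounds coincide. The lower bound applies, for
instance, to the width of a recurrent network with smooth activations,
bounded states and a margin, whatever its weights and however large the
cell which computes each update.

The hypotheses cannot simply be dropped. If the maps need only be
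$C^1$, then any number of stacks fit in $\bbR^3$. If the profiles have
sufficiently slow Myhill--Nerode growth, then any number of them fit in
the plane for every finite $r$. If the margin may decay exponentially,
then every series fits on the line. We do not prove a converse to the
main theorem: finite rank is shown to be necessary for a smooth
realization, and we do not claim that it is sufficient.

Section~2 gives the definitions. Section~3 proves the main theorem.
Section~4 applies it to learning sets of profiles. Section~5 constructs
the realizations in dimensions two and three.

The closest earlier result is the theorem of Aanderaa~\cite{Aanderaa},
following Rabin~\cite{Rabin}, that $m$ tapes are more powerful than
$m-1$ in real time. Machines with stacks or tapes are special smooth
realizations, and we recover this theorem in Section~4. From Aanderaa,
and from the information theoretic proof of Paul, Seiferas and
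Simon~\cite{PSS}, we take the idea of driving the stores at very
different speeds and finding one which is neglected. Their arguments
follow the heads of the simulating machine. A smooth map has no heads,
and may alter all digits of its state at once. We follow singular
values instead. The estimates are finite time relatives of those of
Pesin~\cite{Pesin} and of Ledrappier and Young~\cite{LY}, but need no
invariant measure and no invertibility.

Our realizations are topological automata in the sense used
in~\cite{SB,Starke}, where their entropy is studied. Entropy bounds
only the product of the dimension and the logarithm of a Lipschitz
constant. Moore~\cite{Moore} proves lower bounds for recognizers whose
maps have a prescribed algebraic form. We know of no earlier dimension
hierarchy which holds for all smooth maps. A different contrast between
$C^1$ and $C^{1+\alpha}$, concerning symbolic extensions of a single
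map, can be found in~\cite{DN,LuoYang}.

\section{Preliminaries}

Let $\Sigma$ be a finite set of events and $\Sigma^*$ the set of words
in $\Sigma$. By a {\em series\/} we mean a function $p$ on $\Sigma^*$
with finitely many values. Write $u\sim_k u'$ if $p(uw)=p(u'w)$ for all
words $w$ of length at most $k$. Let $[u]_k$ be the class of $u$, and
let $N_p(k)$ be the number of classes. Note that $w$ and $[u]_{k+|w|}$
determine $[uw]_k$. Logarithms are to base~2, and $H$ denotes Shannon
entropy.

\begin{dfn}
A {\em $C^r$ realization\/} of $p$ in $\bbR^n$ consists of an initial
state $x_*\in\bbR^n$ and, for each $a\in\Sigma$, a $C^r$ map
$x\mapsto x\cdot a$ of $\bbR^n$ to itself, such that
\begin{enumerate}
\item the closure $X$ of $\{\,x_*\cdot u\mid u\in\Sigma^*\,\}$ is
compact;
\item there is a {\em margin\/} $\mu>0$ such that
$|x_*\cdot u-x_*\cdot u'|\ge\mu$ whenever $p(u)\ne p(u')$.
\end{enumerate}
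The least such $n\ge1$ is denoted $\dim_r p$. It is $\infty$ if there
is none.
\end{dfn}

Condition~(2) says that $p(u)=f(x_*\cdot u)$ for a continuous
classifier $f$ on $X$. Noninteger $r$ is understood in the H\"older
sense. If $L\ge2$ is a Lipschitz constant on $X$ for all the events,
then
\begin{equation}\label{observe}
|x_*\cdot u-x_*\cdot u'|<\mu L^{-k}\quad\mbox{implies}\quad u\sim_k u'.
\end{equation}
In particular $\log N_p(k)\le nk\log L+O(1)$. Since $L$ is arbitrary,
this gives no lower bound for $n$.

We now define the rank. Time intervals $J=[t,t']$ have integer
endpoints, and $|J|=t'-t$. For a sequence $z_1,z_2,\ldots$ we put
$z_J=(z_{t+1},\ldots,z_{t'})$.

\begin{dfn}\label{signaldef}
A {\em test\/} for $p$ consists of an integer $c$ and, for every $N$, a
finite nonempty set $\Omega_N$ of {\em trials}. Each trial specifies
words $u_0,\ldots,u_N$, where $u_{t+1}$ is $u_t$ followed by at most
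$c$ events.

A {\em forward signal\/} in the test assigns to each trial marks
$z_1,\ldots,z_N$, taken from a finite set independent of $N$. We
require constants $0<h\le\kappa$ and a function $e(N)=o(N)$ such that,
for every $J=[t,t']\subseteq[0,N]$,
\begin{enumerate}
\item\label{S1} no value of $z_J$ is shared by more than a fraction
$2^{-h|J|+e(N)}$ of the trials;
\item\label{S2} if $k\ge\kappa|J|+e(N)$, then trials with the same
class $[u_t]_k$ have the same $z_J$.
\end{enumerate}
A {\em backward signal\/} is defined in the same way, with
$[u_{t'}]_k$ in place of $[u_t]_k$.
\end{dfn}

So a signal carries at least $h$ bits per step, and a stretch of it can
be found out by experiments about $\kappa$ times as long as the
stretch. For $R\ge1$, the {\em $R$-band\/} of a forward signal is the
interval $[h/R,\,R\kappa]$. The $R$-band of a backward signal is
$[-R\kappa,\,-h/R]$.

\begin{dfn}
The {\em rank\/} of $p$ is the supremum of the integers $m\ge0$ such
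that, for every $R\ge1$, some test for $p$ has $m$ signals with
pairwise disjoint $R$-bands.
\end{dfn}

The rank depends only on the series. One signal gives rank at
least~1. A forward and a backward signal in the same test give rank at
least~2. Here are three examples.

The {\em stack\/} has events push~0, push~1 and pop. It initially holds
infinitely many zeros, and the value of the series is its top bit. Let
the trials push $N$ arbitrary bits, and use these bits as marks. This
is a backward signal with $h=\kappa=1$. So the rank is at least~1.

The {\em tape\/} has events left, right, write~0 and write~1. It
initially holds zeros, and the value is the scanned bit. Let $u_0$
write arbitrary bits $z_1,\ldots,z_N$ in cells $1,\ldots,N$ and return
to cell~0, and let the trial then move right $N$ times. These marks
form both a forward and a backward signal. So the rank is at least~2.

Finally, for any $p$, let $E(k)$ be the maximum over words
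$a_1\cdots a_k$ of the number of sequences
$(p(ua_1),\ldots,p(ua_1\cdots a_k))$ obtained as $u$ varies. This
function is submultiplicative, so
$2^{\eta k}\le E(k)\le2^{\eta k+o(k)}$ for some $\eta\ge0$. If
$\eta>0$, then the rank is at least~1. To see this, take a maximizing
word of length $N$ and one prefix $u_0$ for each sequence of values,
and use the values as marks. At most $E(t)E(N-t')$ of the $E(N)$ trials
share a value of $z_{[t,t']}$. So we have a forward signal with
$h=\min\{\eta,1\}$ and $\kappa=1$.

\section{The dimension of the state space}

\begin{theorem}\label{main}
If $p$ has a $C^r$ realization in $\bbR^n$ for some $r>1$, then
$\rank p\le n$.
\end{theorem}

The proof has two parts. Suppose that there are $n+1$ signals with
disjoint bands. We first show that on some long time interval one of
the bands contains no growth rate of the derivative. We then show that
the corresponding signal cannot be carried. The slow directions bring
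in too little information, and the fast directions do not hold it for
long enough.

\begin{lemma}\label{gaplemma}
Let $[\lambda_j,\Lambda_j]$, $1\le j\le n+1$, be pairwise disjoint real
intervals, and let $L_1\ge2$ and $\delta>0$. There is an integer $Q$
such that the following holds for all large multiples $N$ of $Q$.

Let $A_0,\ldots,A_{N-1}$ be real $n\times n$ matrices of norm at most
$L_1$. Then there are an index $j$ and an interval $I\subseteq[0,N]$,
with distinct endpoints in $(N/Q)\bbZ$, with this property: if
$[t_0,t_1]\subseteq I$ and the vectors $v_t$ satisfy
\begin{equation}\label{nearsol}
|v_{t+1}-A_tv_t|\le2^{-2\delta|I|}\,|v_t|\qquad(t_0\le t<t_1),
\end{equation}
then for $t_0\le t\le t_1$,
\begin{equation}\label{gap}
|v_t|\le2^{\delta|I|}\left(2^{\lambda_j(t-t_0)}|v_{t_0}|
+2^{-\Lambda_j(t_1-t)}|v_{t_1}|\right).
\end{equation}
\end{lemma}

\pf
For $J=[t,t']$ put $A_J=A_{t'-1}\cdots A_t$. For each $\gamma$ among
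the numbers $\lambda_j$ and $\Lambda_j$, put
\[
\Phi_\gamma(J)=\max_{0\le l\le n}
\left(\log\|{\wedge^l}A_J\|-l\gamma|J|\right).
\]
These functions are subadditive under concatenation of intervals. They
satisfy $0\le\Phi_\gamma(J)\le C|J|$, where $C$ depends only on $n$,
$L_1$ and the given real intervals.

We first choose $I$. Let $\varepsilon=\delta/7$, and fix an integer
$d\ge2$ with $2C/d\le\varepsilon/2$. Let $Q=d^g$, where $g$ is a large
integer. Put $I_0=[0,N]$, and for $i<g$ let $I_{i+1}$ be one of the $d$
equal parts of $I_i$, chosen uniformly at random. By subadditivity,
$\xi_i^\gamma=\Phi_\gamma(I_i)/|I_i|$ is a nonnegative submartingale.
Hence
\[
\mathbb{E}\,(\xi^\gamma_{i+1}-\xi^\gamma_i)^2\le
\mathbb{E}\,(\xi^\gamma_{i+1})^2-\mathbb{E}\,(\xi^\gamma_i)^2.
\]
The sum of the left sides over all $\gamma$ and all $i<g$ is at most
$(2n+2)C^2$. So for some $i<g$ there is a value $I$ of $I_i$ such that
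$(\xi^\gamma_{i+1}-\xi^\gamma_i)^2\le d(2n+2)C^2/g$ on each of its $d$
parts, for every $\gamma$. Choose $g$ so that this bound is at most
$(\varepsilon/2)^2$. Any interval $J\subseteq I$ is a union of such
parts and of at most two shorter pieces. Therefore
\begin{equation}\label{uniform}
\Phi_\gamma(J)\le\frac{|J|}{|I|}\,\Phi_\gamma(I)+\varepsilon|I|
\qquad(J\subseteq I).
\end{equation}

We next choose $j$. If $\sigma_1,\ldots,\sigma_n$ are the singular
values of $A_I$, then one of the $n+1$ given intervals contains none of
the numbers $|I|^{-1}\log\sigma_i\in[-\infty,\infty)$. Call it
$[\lambda,\Lambda]$, and suppose that $k$ of these numbers exceed
$\Lambda$. Put $\Gamma=|I|^{-1}\log\|{\wedge^k}A_I\|$ and
$\theta=2^{\varepsilon|I|}$. For $\gamma=\lambda$ and $\gamma=\Lambda$
we have $\Phi_\gamma(I)=(\Gamma-k\gamma)|I|$, so~(\ref{uniform}) gives
\begin{equation}\label{wedge}
\|{\wedge^l}A_J\|\le\theta\,2^{(\Gamma+(l-k)\gamma)|J|}
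\qquad(J\subseteq I,\ 0\le l\le n).
\end{equation}

Write $I=[a,b]$. Let $E_a$ be the span of the first $k$ right singular
vectors of $A_I$, and let $E_t=A_{[a,t]}E_a$. For $J=[t,t']\subseteq I$
let $V(J)$ be the factor by which $A_J$ multiplies $k$-dimensional
volume on $E_t$. Then $V$ is multiplicative and $V(I)=2^{\Gamma|I|}$.
Applying~(\ref{wedge}) with $l=k$ to the two sides of $J$ in $I$, we
get
\[
V(J)\ge\theta^{-2}\,2^{\Gamma|J|}.
\]
For a unit vector $v\in E_t$ we have
$V(J)\le|A_Jv|\,\|{\wedge^{k-1}}A_J\|$. For any unit vector $v$ we have
$V(J)\dist(A_Jv,E_{t'})\le\|{\wedge^{k+1}}A_J\|$. Hence
\begin{eqnarray*}
|A_Jv| &\ge& \theta^{-3}\,2^{\Lambda|J|}\,|v|\qquad(v\in E_t),\\
\dist(A_Jv,E_{t'}) &\le& \theta^{3}\,2^{\lambda|J|}\,|v|
\qquad(v\in\bbR^n).
\end{eqnarray*}
The first inequality is trivial if $k=0$, and the second if $k=n$.

Let $\pi$ be the orthogonal projection onto $E_b$, and define a
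projection onto $E_t$ by
\[
\Pi_t=\left(A_{[t,b]}|_{E_t}\right)^{-1}\pi A_{[t,b]}.
\]
Then $A_t\Pi_t=\Pi_{t+1}A_t$. By Cramer's rule, each coordinate of
$\Pi_tv$ in an orthonormal basis of $E_t$ is at most
$|v|\,\|{\wedge^k}A_{[t,b]}\|/V([t,b])$ in absolute value. So
$\|\Pi_t\|\le\sqrt n\,\theta^3$. With $\Theta=(1+\sqrt n)\theta^6$ it
follows that
\begin{equation}\label{dichotomy}
\|(1-\Pi_{t'})A_J\|\le\Theta\,2^{\lambda|J|},\qquad
\|A_J^{-1}\Pi_{t'}\|\le\Theta\,2^{-\Lambda|J|}.
\end{equation}
Here $A_J^{-1}$ denotes the inverse of $A_J:E_t\longrightarrow E_{t'}$.

Now suppose that~(\ref{nearsol}) holds, and put
$w_\tau=v_{\tau+1}-A_\tau v_\tau$. Then
\begin{eqnarray*}
(1-\Pi_t)v_t &=& (1-\Pi_t)A_{[t_0,t]}v_{t_0}
+\sum_{t_0\le\tau<t}(1-\Pi_t)A_{[\tau+1,t]}w_\tau,\\
\Pi_tv_t &=& A_{[t,t_1]}^{-1}\Pi_{t_1}v_{t_1}
-\sum_{t\le\tau<t_1}A_{[t,\tau+1]}^{-1}\Pi_{\tau+1}w_\tau.
\end{eqnarray*}
We may assume $v_{t_0}\ne0$, since otherwise every $v_t$ vanishes. Let
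$\phi_t>0$ be the expression in parentheses in~(\ref{gap}), and let
$U=\max_t|v_t|/\phi_t$. Since
$2^\lambda\phi_t\le\phi_{t+1}\le2^\Lambda\phi_t$, the two formulas
and~(\ref{dichotomy}) give
\[
U\le\Theta+\Theta\,2^{-\lambda}\,|I|\,2^{-2\delta|I|}\,U.
\]
Recall that $|I|\ge N/Q$ and $\Theta=(1+\sqrt n)2^{6\delta|I|/7}$. For
large $N$ we therefore have $U\le2\Theta\le2^{\delta|I|}$. This proves
the lemma.

\medskip\noindent{\sc Proof of Theorem~\ref{main}: }
Suppose that $\rank p>n$. With $L$ as in~(\ref{observe}), put
$R=\max\{2n,\,3\log L\}$. Choose a test having $n+1$ signals with
disjoint $R$-bands, and let $h_j$, $\kappa_j$ be their constants.

Each trial gives states $x_t=x_*\cdot u_t$, and $x_{t+1}=G_t(x_t)$,
where $G_t$ belongs to the finite set of compositions of at most $c$
events. Let $\alpha=\min\{1,r-1\}$. There is $L_1\ge2$ such that each
of these compositions $G$ satisfies, for $x,x'\in X$,
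\begin{gather*}
\|DG(x)\|\le L_1,\qquad |G(x')-G(x)|\le L_1|x'-x|,\\
|G(x')-G(x)-DG(x)(x'-x)|\le L_1|x'-x|^{1+\alpha}.
\end{gather*}

We fix the constants first. For an integer $s\ge1$, divide $\bbR^n$
into congruent cubes of diameter $L_1^{-2s}$. If $J=[t,t']$ has length
divisible by $s$, let $Y(J)$ list the maps $G_t,\ldots,G_{t'-1}$, the
marks $z_J$ of all the signals, and the cubes containing
$x_t,x_{t+s},\ldots,x_{t'-s}$. Since $X$ is bounded, $Y(J)$ has at most
$2^{C_1|J|}$ possible values, where $C_1$ is independent of $s$ and
$J$. Choose integers $K,P\ge2$, and then $\delta>0$, so that
\begin{equation}\label{constants}
3\delta K^P\le\alpha,\qquad
\frac{nR\kappa_j}{K-1}+\frac{2C_1}{P}+n\delta K^P<\frac{h_j}{2}
\quad\mbox{for all $j$.}
\end{equation}
Let $Q$ be given by Lemma~\ref{gaplemma} for the $n+1$ bands, $L_1$ and
$\delta$. From now on $N$ tends to infinity through multiples of
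$QK^P$, and everything else is fixed.

Apply the lemma to the matrices $A_t=DG_t(x_t)$ of each trial. The
number of possible pairs $(I,j)$ is bounded independently of $N$. So
one pair serves for a set $\Omega'$ containing at least a fixed
positive fraction of the trials. All entropies below refer to the
uniform distribution on $\Omega'$. Write $z$, $h$, $\kappa$ for the
marks and constants of signal $j$, and put $\lambda=h/R$ and
$\Lambda=R\kappa$. By Definition~\ref{signaldef}(\ref{S1}),
\begin{equation}\label{marks}
H(z_J)\ge h|J|-o(N)\qquad\mbox{for all $J$.}
\end{equation}

Let $s=|I|/K^P$. Suppose that two trials in $\Omega'$ have the same
$Y(J)$, where $J\subseteq I$. They use the same maps on $J$, and the
differences $v_t=x_t'-x_t$ satisfy $|v_t|\le L_1^{-s}\le1$ for all
$t\in J$. By~(\ref{constants}) we have
$L_1^{1-\alpha s}\le2^{-2\delta|I|}$ for large $N$.
So~(\ref{nearsol}) holds on $J$, and we may use~(\ref{gap}) there.

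We next find blocks on which $Y$ is nearly independent. For
$0\le i\le P$, let $F_i$ be the sum of $H(Y(J))$ over the $K^i$ equal
parts $J$ of $I$. Then $0\le F_i\le C_1|I|$, so
$F_{i+1}-F_i\le C_1|I|/P$ for some $i<P$. By averaging over the parts
at level $i$, we obtain adjacent intervals $J_1,\ldots,J_K$, of a
common length $M\ge s$, such that the variables $Y_b=Y(J_b)$ satisfy
\[
\sum_{b=1}^KH(Y_b)-H(Y_1,\ldots,Y_K)\le C_1KM/P.
\]
Number these intervals from left to right if the signal is forward, and
from right to left if it is backward. Put
$Y_{\le b}=(Y_1,\ldots,Y_b)$. The left side above is the sum over $b<K$
of the mutual information between $Y_{b+1}$ and $Y_{\le b}$. Since
$Y_{b+1}$ determines $z_{J_{b+1}}$, it follows from~(\ref{marks}) that
\begin{equation}\label{lower}
\sum_{b=1}^{K-1}H(z_{J_{b+1}}\mid Y_{\le b})
\ge(K-1)hM-C_1KM/P-o(N).
\end{equation}

We now bound the same sum from above. Let $t_b$ be the left endpoint of
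$J_b$ in the forward case, and its right endpoint in the backward case.
Divide $\bbR^n$ into congruent cubes of diameter $2^{-\Lambda M}$, and
let $W_b$ be the cube containing $x_{t_b}$. These variables have two
properties.

First, $W_b$ determines $z_{J_{b+1}}$. Indeed,
$\Lambda\ge3\kappa\log L$, so by~(\ref{observe}) the cube $W_b$
determines $[u_{t_b}]_k$ for some $k\ge3\kappa M-O(1)$. As $M$ is at
least a fixed multiple of $N$, this exceeds $2\kappa M+e(N)$ for large
$N$. Now apply Definition~\ref{signaldef}(\ref{S2}) to
$J_b\cup J_{b+1}$.

Second,
\begin{equation}\label{step}
H(W_{b+1}\mid W_b,Y_b,Y_{b+1})\le n\lambda M+n\delta|I|+O(1).
\end{equation}
To see this, take two trials in $\Omega'$ with the same $W_b$, $Y_b$
and $Y_{b+1}$. Apply~(\ref{gap}) to $J_b\cup J_{b+1}$ at its midpoint
$t_{b+1}$. We have $|v_{t_b}|\le2^{-\Lambda M}$, and $|v_t|\le1$ at the
other endpoint. The band is $[\lambda,\Lambda]$ in the forward case and
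$[-\Lambda,-\lambda]$ in the backward case. In both cases we get
\[
|v_{t_{b+1}}|\le2^{\delta|I|}
\left(2^{\lambda M}\,2^{-\Lambda M}+2^{-\Lambda M}\right).
\]
A ball of this radius meets $O(2^{n\lambda M+n\delta|I|})$ cubes, which
proves~(\ref{step}).

Put $\psi_b=H(W_b\mid Y_{\le b})$. Each of $W_b$ and $Y_{b+1}$
determines $z_{J_{b+1}}$, so
\[
H(W_b\mid Y_{\le b+1})\le H(W_b\mid Y_{\le b},z_{J_{b+1}})
=\psi_b-H(z_{J_{b+1}}\mid Y_{\le b}).
\]
Together with~(\ref{step}) this gives
\[
\psi_{b+1}\le\psi_b-H(z_{J_{b+1}}\mid Y_{\le b})
+n\lambda M+n\delta|I|+O(1).
\]
Sum over $b<K$, using $\psi_K\ge0$ and $\psi_1\le n\Lambda M+O(1)$.
Compare the result with~(\ref{lower}) and divide by $(K-1)M$. Since
$|I|\le K^PM$, we obtain
\[
h\le n\lambda+\frac{n\Lambda}{K-1}+\frac{2C_1}{P}+n\delta K^P+o(1).
\]
But $n\lambda=nh/R\le h/2$, so this contradicts~(\ref{constants}) for
large $N$. Theorem~\ref{main} is proved.

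\section{Learning sets of profiles and minimal realizations}

We use the setting of~\cite[Section~4]{GL}. Let $\calI=\{1,\ldots,m\}$
be a set of profile identifiers and $\calL$ a finite set of labels. Let
$q_i:\Sigma^*\longrightarrow\calL$ give the label which the model
predicts for profile $i$ after a word of its own events. A {\em labeled
event\/} is a triple $(i,\ell,a)$, where $i\in\calI$, $\ell\in\calL$,
and $a$ is an event or the empty word~$1$. It applies $a$ to profile
$i$ and declares the true label of that profile to be $\ell$.

For a word $w$ of labeled events, let $w^{(i)}\in\Sigma^*$ be the word
applied to profile $i$. Let $\ell_i(w)$ be the last label declared for
that profile, or a fixed initial label if none has been declared.

\begin{dfn}
The {\em classification series\/} of $q_1,\ldots,q_m$ is
\[
p(w)=\frac1m\,\bigl|\{\,i\in\calI\mid q_i(w^{(i)})=\ell_i(w)\,\}\bigr|.
\]
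\end{dfn}

A realization of $p$ has to produce only this one number. It may mix
the profiles in any way, and the maps for events of different profiles
need not commute.

\begin{theorem}\label{sum}
Let $p$ be the classification series of $q_1,\ldots,q_m$, and let
$1<r\le\infty$. Then
\[
\sum_i\rank q_i\le\rank p\le\dim_r p\le\sum_i\dim_r q_i.
\]
\end{theorem}

\pf
The middle inequality is Theorem~\ref{main}. For the last, form the
product of realizations of the $q_i$, and take disjoint translates of
its compact state set, one for each vector of declared labels. A
labeled event acts on each translate by a $C^r$ map, and cutoff
functions combine these maps into one.

For the first inequality, we claim that for $k\ge1$ the class $[w]_k$
for $p$ determines the class $[w^{(i)}]_k$ for $q_i$. Given
$v\in\Sigma^*$ with $|v|\le k$, follow $w$ by the events of $v$, all
addressed to profile $i$ with label $\ell$. If $v$ is empty, use the
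single event $(i,\ell,1)$. As $\ell$ varies, the resulting value of $p$
is largest exactly when $\ell=q_i(w^{(i)}v)$. This proves the claim.

Now fix $R$ and integers $0\le m_i\le\rank q_i$. Choose a test for
$q_i$ having $m_i$ signals with disjoint $R$-bands. A test can be
slowed by an integer factor $S$. To do this, use the trials
$\Omega_{\lceil N/S\rceil}$ and the words $u_{\lfloor t/S\rfloor}$, and
take the mark at time $t$ to be $z_{t/S}$ if $S$ divides $t$, and blank
otherwise. This divides $h$ and $\kappa$, and hence every band, by $S$.
Bands are compact and do not contain~0. So we can slow the $m$ tests by
factors which make all their bands disjoint.

Take the product of the slowed tests. Its initial word gives each
profile its own initial word, and each step appends the events of the
$m$ profiles in turn, all with one fixed label. Condition~(\ref{S1}) of
Definition~\ref{signaldef} is unaffected, and condition~(\ref{S2})
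holds by the claim. We have a test for $p$ having $\sum_i m_i$ signals
with disjoint $R$-bands. This proves the theorem.

\begin{corollary}\label{stacks}
Let $1<r\le\infty$. The classification series of $m$ stacks has
$\dim_r p=m$. The classification series of $m$ tapes has
$\dim_r p=2m$.
\end{corollary}

\pf
We use the familiar Cantor set coding~\cite{SS,Moore}. Represent a
stack holding the bits $b_1,b_2,\ldots$ by $x=\sum_i2b_i3^{-i}$.
Pushing $b$ is the map $x\mapsto(x+2b)/3$. Popping is any $C^\infty$
map equal to $3x$ on $[0,1/3]$ and to $3x-2$ on $[2/3,1]$. So a stack
has a $C^\infty$ realization in $\bbR$. A tape is a pair of stacks, one
on each side of the head, and has one in $\bbR^2$. By Section~2 the
ranks are at least 1 and~2. Now apply Theorem~\ref{sum}.

\medskip

The same coding applies to any deterministic machine with a finite
control and $n\ge1$ stacks which makes boundedly many moves per event.
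Each event acts affinely on each of finitely many disjoint compact
pieces, so the machine gives a $C^\infty$ realization in $\bbR^n$.
Hence $m-1$ stacks cannot do the work of $m$ in real time, nor $2m-1$
stacks the work of $m$ tapes. In particular we recover Aanderaa's
theorem, in its form for machines with output.

\begin{rmk}
{\rm
The margin can be weakened. Suppose only that words of length at most
$k$ with different values lead to states at least $\mu(k)$ apart, where
$\mu(k)=2^{-o(k)}$. Then Corollary~\ref{stacks} remains true. The words
in its tests have length $O(N)$. The margin was used only to show that
$W_b$ determines $z_{J_{b+1}}$, and there the error $O(1)$ becomes
$o(N)$, which is harmless. On the other hand, with an exponentially
small margin every series is realized on the line by affine
contractions: use the coordinate~(\ref{history}) below.
}
\end{rmk}

\begin{corollary}\label{infinite}
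There is a series with two values and with $\log N_p(k)=O(k)$ which has
no $C^r$ realization in any dimension, for any $r>1$.
\end{corollary}

\pf
Take stacks numbered $1,2,\ldots$, and add an event $\#$ to the three
stack events. A stack event immediately preceded by exactly $j^2$
symbols $\#$, with $j\ge1$, is applied to stack $j$. Other stack events
are ignored. The value of $p$ is the top bit of the stack last used,
and is initially~0.

Suppose that $u$ ends in exactly $t$ symbols $\#$. Then $[u]_k$ is
determined by the following data: $p(u)$; the top $k/j^2+2$ bits of
stack $j$, for each $j$ with $j^2\le k$; and the number $j^2-t$ and the
top two bits of stack $j$, for each of the $O(\sqrt k)$ values of $j$
with $t\le j^2\le t+k$; together with $\min\{t,k+1\}$. These data have
$O(k)$ bits.

Given $m$ and $S$, let the trials push an arbitrary bit on stack $j$
once every $S^j$ steps, for each $j\le m$. This gives $m$ backward
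signals, with $h=S^{-j}$ and $\kappa=(j^2+1)S^{-j}$. Their $R$-bands
are disjoint for large $S$. So the rank is infinite, and
Theorem~\ref{main} applies.

\section{Realizations of small dimension}

In this section we show that the lower bound in Theorem~\ref{sum} fails
for $r=1$, and that profiles of rank zero can share their coordinates.
The classification series satisfies
\[
N_p(k)\le|\calL|^m\prod_iN_{q_i}(k).
\]
So each growth condition below passes from the $q_i$ to $p$, for every
$m$.

Both constructions keep a summary $[u]_k$, with $k$ of order $2^j$, for
every $j$, and refresh it every $2^j$ steps. Schedules of this kind go
back to Hennie and Stearns~\cite{HS}.

We write $a_0,a_1,\ldots$ for the input and put
$u_t=a_0\cdots a_{t-1}$, with $u_t$ empty for $t\le0$. Number the
events by $\iota:\Sigma\longrightarrow\{1,\ldots,|\Sigma|\}$, and put
$\iota(a_t)=0$ for $t<0$. Two numbers in base $b$, whose digits are
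even and at most $b-1$, are at least $b^{-l}$ apart if they differ
within the first $l$ places. For example, with $b=2|\Sigma|+2$, the
coordinate
\begin{equation}\label{history}
y_t=\sum_{i\ge1}2\iota(a_{t-i})\,b^{-i}
\end{equation}
is updated by affine maps, and two of its values which are less than
$b^{-l}$ apart record the same last $l$ events.

We also need a clock. For $t\ne0$ let $\chi_t\in\{0,1\}$ be the parity
of the exponent of 2 in $t$, and let $\chi_0=0$.

\begin{lemma}\label{clock}
Any $4\cdot2^j$ consecutive terms of $\chi$ determine their position
modulo $2^{j+1}$.
\end{lemma}

\pf
Suppose that the position is known modulo $2^i$, where $i\le j$.
Consider four consecutive multiples of $2^i$ among the indices. At both
odd multiples $\chi$ has the parity of $i$. At one of the even
multiples it has the opposite parity. This identifies the even
multiples, and so gives the position modulo $2^{i+1}$.

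\begin{theorem}\label{c1}
If $\log N_p(k)=O(k)$, then $\dim_1p\le3$.
\end{theorem}

In particular the series of Corollaries~\ref{stacks}
and~\ref{infinite} all have $C^1$ realizations in $\bbR^3$.

\pf
Choose $Q\ge2$ with $N_p(4\cdot2^j)\le Q^{2^j}$ for all $j\ge0$, and
number the classes of each relation $\sim_k$ starting from~0. Let
$t\ge0$. If $2^j$ divides $t$, let $\sigma_j(t)$ be the number of
$[u_t]_k$, where $k=4\cdot2^j$ if $2^{j+1}$ divides $t$, and
$k=3\cdot2^j$ if it does not. For other $t$ put
$\sigma_j(t)=\sigma_j(t-1)$.

Let $\nu=\nu(t)$ be the exponent of 2 in $t+1$. The step from $t$ to
$t+1$ changes only the summaries $\sigma_j$ with $j\le\nu$. The new
$\sigma_\nu$ is determined by the old one and the last $2^\nu$ events.
For $j<\nu$, the new $\sigma_j$ is determined by the class recorded in
the old $\sigma_{j+1}$ and the last $2^{j+1}$ events, because
$3\cdot2^{j+1}-2^{j+1}=4\cdot2^j$.

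Let $\beta=\max\{81,b,4Q^2\}$, $\gamma_\nu=2^{1-\nu}\beta^8$ and
$\delta_j=\frac12\beta^{-2^j}$. Define scales $\epsilon_j(t)$, of
period $2^j$ in $t$, by
\[
\epsilon_j(t)=\beta^{-2^j}\ \mbox{ if $\nu(t)\ge j$},\qquad
\epsilon_j(t+1)=\gamma_{\nu(t)}\,\epsilon_j(t)\ \mbox{ if $\nu(t)<j$}.
\]
The exponents of 2 in $1,\ldots,l$ have sum at most $l$. Hence
$\epsilon_j(2^j-1-l)\le\beta^{-2^j-8l}$ for $0\le l<2^j$. It follows
that
\begin{equation}\label{tails}
\sum_{i>j}\sigma_i(t)\epsilon_i(t)\le\delta_j\ \mbox{ for all $t$},
\qquad
Q^{2^j}\epsilon_j(0)\le\beta^{-4\cdot2^j}\ \mbox{ for $j\ge1$}.
\end{equation}

The state is $(x_t,y_t,\theta_t)$, where $y_t$ is given
by~(\ref{history}) and
\[
x_t=\sum_{j\ge0}\sigma_j(t)\epsilon_j(t),\qquad
\theta_t=\sum_{i\ge1}2\chi_{t+i}\,3^{-i}.
\]
The coordinate $\theta$ is updated by the pop map of
Corollary~\ref{stacks}, so only $x$ needs attention. Compare two
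reachable states, marking the data of the second by primes. Suppose
that their distance is less than $\delta_j$. Then they have the same
last $2^j$ events, and $t\equiv t'$ modulo $2^{j+1}$ by
Lemma~\ref{clock}. If also $j\le\min\{\nu,\nu'\}$, then they have the
same $\sigma_0,\ldots,\sigma_j$ by~(\ref{tails}). Taking $j=0$ shows
that $\delta_0$ is a margin.

Now apply the same event to two reachable states at distance $\rho$.
Let $\hat x$ and $\hat x'$ be the new first coordinates, and let
$\nu_0=\min\{\nu,\nu'\}$. If $\rho<\delta_{\nu_0}$, then $\nu=\nu'$ and
all old and new summaries with $j\le\nu$ agree. So
$\hat x'-\hat x=\gamma_\nu(x'-x)$ exactly. In particular $\hat x$ and
$\gamma_\nu$ are functions of the state.

Otherwise let $i\le\nu_0$ be least with $\rho\ge\delta_i$. Then $i$
tends to infinity as $\rho$ tends to~0. The new summaries with
$j\le i-2$ agree. By~(\ref{tails}), for $i\ge2$ the other new summaries
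contribute at most $2\beta^{-2\cdot2^i}\le8\rho^2$ to $\hat x$, and the
unchanged ones at most $\gamma_\nu\delta_\nu\le\gamma_i\rho$. The same
bounds hold for $\hat x'$. Since $\gamma_i$ tends to~0, in both cases
\[
\hat x'-\hat x-\gamma_\nu(x'-x)=o(\rho),\qquad
\gamma_{\nu'}-\gamma_\nu=o(1),
\]
uniformly as $\rho$ tends to~0.

These estimates pass to the closure $X$ of the reachable states.
Whitney's theorem~\cite{Whitney} says that a function $F$ on a compact
set extends to a $C^1$ function if there is a continuous field $T$ of
linear forms with $F(\xi')-F(\xi)-T_\xi(\xi'-\xi)=o(|\xi'-\xi|)$
uniformly. We apply it with $T=\gamma_\nu\,dx$. This proves the
theorem.

\begin{theorem}\label{plane}
If $\sum_kk^{-2}\log N_p(k)<\infty$, then for every finite $r$ the
series $p$ has a realization by $C^r$ diffeomorphisms of $\bbR^2$.
\end{theorem}

This covers every series of polynomial growth, and so any number of
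counters. For counters, compare Vit\'anyi's real-time simulation on a
single tape~\cite{Vitanyi}.

\pf
We may take $r$ to be an integer. Since $N_p$ is nondecreasing,
$\sum_j2^{-j}\log N_p(5\cdot2^j)$ converges. So for a large integer $Q$
there are integers $n_j\ge1$, for $j\ge2$, with
\[
Q^{n_j}\ge N_p(5\cdot2^j),\qquad\sum_{j\ge2}n_j2^{-j}\le1.
\]
Choose successively disjoint sets $E_j\subseteq\bbZ$, where $E_j$ is a
union of $n_j$ residue classes modulo $2^j$.

Consider cells indexed by $\tau\in\bbZ$, where cell $\tau$ initially
holds $\chi_\tau$. At each time $t\in2^j\bbZ$, express the number of
$[u_t]_{5\cdot2^j}$ by $n_j$ digits in base $Q$. Add twice these digits
to the cells of $E_j\cap[t+2^j,t+2^{j+1})$. Call this {\em message\/}
$(j,t)$. Let $c_\tau\in\{0,\ldots,2Q-1\}$ be the final content of cell
$\tau$. The {\em record of length $l$\/} at time $t$ is the sequence of
pairs $(c_\tau,\iota(a_\tau))$ with $t-l\le\tau<t$.

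We claim that the record of length $5\cdot2^j$ determines whether $2^j$
divides $t$, and if so determines message $(j,t)$. By
Lemma~\ref{clock} it determines $t$ modulo $2^{j+1}$. If $2^j$ divides
$t$, then one of $t-4\cdot2^j$ and $t-5\cdot2^j$ is a multiple $t'$ of
$2^{j+1}$. Message $(j+1,t')$ lies within the record and gives
$[u_{t'}]_{10\cdot2^j}$. The recorded events then give
$[u_t]_{5\cdot2^j}$, as claimed. Similarly the record of length 20
contains a whole message $(2,t')$ with $t-t'\le11$, and so determines
$p(u_t)$.

Now let $b=4Q(|\Sigma|+1)$ and $B=2b^{5r}$. Let $c^t_\tau$ be the
content of cell $\tau$ after all messages of times at most $t$ have
been added. The state is
\[
x_t=\sum_{\tau\ge t}c^t_\tau\,B^{t-\tau},\qquad
y_t=\sum_{i\ge1}\bigl(2c_{t-i}+4Q\,\iota(a_{t-i})\bigr)\,b^{-i}.
\]
It is bounded and depends only on $u_t$. We have
$c_t\le x_t\le c_t+1/2$. States whose values of $y$ differ by less than
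$b^{-l}$ have the same record of length $l$. So $b^{-20}$ is a margin.
By the claim,
\[
x_{t+1}=B(x_t-c_t)+\sum_{j\ge2}g_j(y_{t+1}),
\]
where $g_j$ is the contribution of message $(j,t+1)$, or zero if there
is no such message. The function $g_j$ is at most $4QB^{-2^j}$, and it
takes equal values at points less than $\rho_j=b^{-5\cdot2^j}$ apart.

Extend $g_j$ by these values to the $\rho_j/3$-neighborhood of its
domain, and by zero elsewhere. Then convolve with a smooth bump of
integral~1 and radius $\rho_j/4$. This gives a smooth extension whose
$C^r$ norm is $O(B^{-2^j}\rho_j^{-r})=O(2^{-2^j})$. Hence
$g=\sum_jg_j$ is $C^r$. In the same way there are smooth functions
$\zeta$ and $\eta$ with $\zeta(x_t)=\eta(y_{t+1})=c_t$. The event $a$
therefore acts by
\[
\hat y=\bigl(y+2\zeta(x)+4Q\,\iota(a)\bigr)/b,\qquad
\hat x=B\bigl(x-\eta(\hat y)\bigr)+g(\hat y).
\]
These equations can be solved first for $x$ and then for $y$, so they
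define a $C^r$ diffeomorphism. Theorem~\ref{plane} is proved.

\end{document}
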